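\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Geometric Convergence of Sinkhorn with Memory: Sharp Global and Local
Conditions for Density Steering with Mismatched Input and Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bondar, Eldesoukey, Chen and Halder introduced a Sinkhorn recursion with memory
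for the control-affine Schr\"odinger bridge problem with mismatched channels.
Their guarantee is local, presupposes a fixed point, and leaves a residual error
that depends on the mismatch. We show that on a periodic domain the same
recursion converges geometrically, from every initial guess and for a mismatch of
any size. It suffices that the input matrix $g$ have full row rank at the terminal
time and that the free Hopf--Cole parameter $\lambda$ satisfy
$\lambda gg^\top\preceq\Sigma$, where $\Sigma$ is the diffusion tensor. No fixed
point is assumed, and the rate does not depend on the endpoint densities. We also
find the exact local rate in Hilbert's projective metric. For time-invariant
channels our conditions are necessary and sufficient: the mean square control
error contracts globally exactly when $0\prec\lambda gg^\top\preceq\Sigma$, and a
fixed point attracts at a geometric rate exactly when
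$0\prec\lambda gg^\top\prec2\Sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks when, and how fast, the Sinkhorn recursion with memory of
\cite{BECH} solves the control-affine Schr\"odinger bridge problem (CASBP)
\begin{subequations}\label{casbp}
\begin{align}
&V:=\inf_u\ \mathcal C(u),\qquad
\mathcal C(u):=\E\int_{t_0}^{t_1}\Big(q(t,x^u_t)+\tfrac12|u_t|^2\Big)\dd t,\\
&\dd x^u_t=\big(f(t,x^u_t)+g(t,x^u_t)u_t\big)\dd t+\sigma(t,x^u_t)\,\dd w_t,
\qquad x^u_{t_0}\sim\rho_0,\quad x^u_{t_1}\sim\rho_1.\label{sde}
\end{align}
\end{subequations}
The state has dimension $n$, the input has dimension $m$, and $w$ is a standard
Wiener process in $\R^p$. A control is \emph{feasible} if it is progressively
measurable on some filtered probability space, has finite cost, and satisfies
\eqref{sde}. Feedback policies are a special case.

The analysis in \cite{BECH} is set on a compact domain $D$, with the lateral
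boundary conditions left unspecified. We take them to be periodic, and assume the
following throughout.
\begin{itemize}
\item[\textbf{A1}] (\textbf{Coefficients}) $D=\R^n/\mathbb Z^n$. The fields
$f,g,\sigma,q$ are smooth on $[t_0,t_1]\times D$, with $q\ge0$ and
$\Sigma:=\sigma\sigma^\top\succ0$.
\item[\textbf{A2}] (\textbf{Endpoints}) The probability density functions (PDFs)
$\rho_0,\rho_1$ are strictly positive and lie in the H\"older space
$\X:=C^{2+\alpha}(D)$ for some $\alpha\in(0,1)$. Initial guesses are also strictly
positive elements of $\X$.
\end{itemize}

\subsubsection*{Channel mismatch}
Put $G:=gg^\top$ and, for $\xi\ne0$,
\[
\mu(t,x,\xi):=\frac{\xi^\top G(t,x)\xi}{\xi^\top\Sigma(t,x)\xi},\qquad
\mu_-:=\min_{x,\xi}\mu(t_1,x,\xi),\quad
\mu_+:=\max_{x,\xi}\mu(t_1,x,\xi),\quad
\bar\mu:=\max_{t,x,\xi}\mu(t,x,\xi).
\]
The channels match when $\mu$ is a positive constant. We never require $\mu$ to be
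nearly constant. The inequality $\mu_->0$ says that $g(t_1,x)$ has rank $n$ for all
$x$. The inequality $\lambda\bar\mu\le1$ says that $\lambda G\preceq\Sigma$. It can
always be arranged, because the user chooses the Hopf--Cole parameter $\lambda>0$.

\subsubsection*{Related works}
With matched channels, the Sinkhorn recursion contracts Hilbert's projective
metric \cite{CGP}. Geometric rates have also been obtained from
Hamilton--Jacobi--Bellman (HJB) estimates, on the torus \cite{GNCD} and on $\R^n$
\cite{CDG}, and are known for bridges with regime switching \cite{EKRW}. These
results rest on a fixed reference kernel. With mismatched channels the Hopf--Cole
transform produces no such kernel \cite{TH}.

The closest earlier result is \cite[Theorem 4]{BECH}. It assumes a fixed point, a
sign condition on the reaction coefficient, and uniform bounds on nearby
trajectories. It concludes that iterates started near the fixed point remain near
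it and approach a Hilbert ball whose radius depends on the mismatch. For
mean-field bridges, a related nested scheme converges locally under smallness
conditions \cite{ECH}. For martingale transport, \cite{BDRZ} uses a logarithmic
update of the terminal potential like \eqref{update} below and argues formally
that the dual value increases. The mirror scheme of \cite{BDKR} for semimartingale
transport reduces the terminal error geometrically whenever its exact iterates
exist. Each exact step there must realize a prescribed terminal marginal, whereas
an epoch here is one backward and one forward solve. Duality and existence for
problems like \eqref{casbp} are studied in \cite{MT,Por}; our concern is the
algorithm.

\subsubsection*{Connections with first-order methods}
We treat the recursion as a dual ascent with step size $\lambda$, in the spirit of
\cite{Leg}. Pairing an ascent inequality with a Polyak--\L ojasiewicz-type
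inequality is a familiar route to geometric rates for Sinkhorn algorithms
\cite{Car,CV}. That route usually relies on oscillation bounds for the
potentials, which a fixed kernel supplies. We have no such bound on the terminal
potential, and use instead a bound at earlier times that holds for all terminal
data. Our local threshold $2$ is the counterpart of the one known for overrelaxed
matrix scaling \cite{TCDP,LRSU}.

\subsubsection*{Contributions}
The results below are compared with \cite{BECH} in Table~\ref{tab}.
\begin{itemize}
\item If $\mu_->0$ and $\lambda G\preceq\Sigma$, every epoch multiplies the mean
square control error by at most a constant $\theta<1$. This constant is
independent of $\rho_0,\rho_1$ and of the initial guess. The factors $\varphi_t$,
$t<t_1$, converge geometrically in Hilbert's metric (Theorem~\ref{thm:global}).
\item For every $\lambda$, we determine whether the terminal factor converges
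geometrically in Hilbert's metric near a fixed point, and at what exact rate
(Theorem~\ref{thm:local}).
\item For time-invariant channels, the conditions in both theorems are necessary
(Theorem~\ref{thm:iff}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Guarantees for Sinkhorn with memory (last two rows: time-invariant channels)}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & Hypotheses & Initial guess & Conclusion\\\hline
\cite[Theorem 4]{BECH} & fixed point, sign condition, trajectory bounds & local &
approach to a ball\\\hline
Theorem \ref{thm:global} & $0\prec\lambda G\preceq\Sigma$ (sharp) & arbitrary &
geometric convergence, uniform rate\\\hline
Theorem \ref{thm:local} & fixed point, $0\prec\lambda G\prec2\Sigma$ (sharp) & local &
geometric convergence, exact rate\\\hline
\end{tabular}
\end{table}

\subsubsection*{Organization}
Sec.~\ref{sec:prelim} lists the standard facts we use. Sec.~\ref{sec:rec} rewrites
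the recursion and defines its error. Secs.~\ref{sec:global} and \ref{sec:local}
contain the global and local analyses, and Sec.~\ref{sec:sharp} proves necessity.
Sec.~\ref{sec:ex} works out an example, and Sec.~\ref{sec:concl} states what remains
open.

\section{Preliminaries}\label{sec:prelim}
Integrals without a stated domain are over $D$, and $\osc h:=\max h-\min h$. The
positive constants $c,C$ may change from line to line.

\subsection{Hilbert's Projective Metric and Relative Entropy}
On positive continuous functions, Hilbert's metric is
$\dH(\varphi,\varphi')=\osc(\log\varphi-\log\varphi')$. The relative entropy
$\KL(\rho|\nu)=\int\rho\log(\rho/\nu)$ does not increase on passing to marginals,
and it obeys Pinsker's inequality $\|\rho-\nu\|_1^2\le2\KL(\rho|\nu)$.

Let $u$ be a control of finite cost and $v(t,x)$ a bounded feedback that is
Lipschitz in $x$, and start both systems from $\rho_0$. Girsanov's theorem, applied
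with the shift $\sigma^\top\Sigma^{-1}g(u-v)$, bounds the relative entropy of the
path laws on any interval $[t_0,\tau]$ (see \cite{Fol,Leo}):
\begin{equation}\label{girs}
\KL\big(\mathrm{Law}(x^u)\,\big|\,\mathrm{Law}(x^v)\big)
\le\frac{\bar\mu}{2}\,\E\int_{t_0}^{\tau}|u_t-v(t,x^u_t)|^2\dd t .
\end{equation}

\subsection{Estimates for Parabolic and Elliptic PDEs}
Let $L:=f\cdot\nabla+\frac12\langle\Sigma,\nabla^2\rangle$, where $\nabla^2$ is the
Hessian, and let $\Y:=C^{1+\alpha/2,2+\alpha}([t_0,t_1]\times D)$. Besides the
maximum principle and the $L^2$ energy estimates, we use four facts.
\begin{itemize}
\item[\textbf{P1}] (\textbf{Gaussian bounds} \cite[Theorem 7]{Aro}) For a bounded
drift $b$, the diffusion $\dd x=b\,\dd t+\sigma\,\dd w$, lifted to $\R^n$, has a
transition density from $(t,x)$ to $(s,y)$ that lies between
\[
C^{-1}(s-t)^{-n/2}e^{-C|x-y|^2/(s-t)}\quad\text{and}\quad
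C(s-t)^{-n/2}e^{-|x-y|^2/(C(s-t))}.
\]
Here $C$ depends only on $\Sigma$, $t_1-t_0$ and a bound for $|b|$. On $D$ the
density is therefore at most $C(s-t)^{-n/2}$, and at least $c_\delta>0$ when
$s-t\ge\delta$.
\item[\textbf{P2}] (\textbf{Schauder theory} \cite[Ch.~IV]{LSU}) Consider a linear
parabolic equation with principal part $\frac12\langle\Sigma,\nabla^2\rangle$,
lower-order coefficients and source $F$ in $C^{\alpha/2,\alpha}$, and initial datum
in $\X$. It has a unique solution $e\in\Y$, and the global and interior Schauder
estimates hold. The bound
$\sup_t\|e_t\|_\X\le C(\|e_{t_0}\|_\X+\sup_t\|F_t\|_{C^\alpha})$ for classical
solutions does not need H\"older continuity of $F$ in time \cite{Lor}.
\item[\textbf{P3}] (\textbf{HJB equation} \cite[Ch.~V, Theorems 3.1 and 8.1]{LSU})
For $\psi\in\X$, the problem
\begin{equation}\label{hjb}
\partial_t\psi_t+L\psi_t+\tfrac\lambda2|g^\top\nabla\psi_t|^2=q/\lambda,\qquad
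\psi_{t_1}=\psi,
\end{equation}
has a unique solution in $\Y$. It is smooth for $t<t_1$, and up to $t_1$ if $\psi$
is smooth. For $\tau<\tau'<t_1$, each of its derivatives on $[t_0,\tau]\times D$ is
bounded in terms of the coefficients, $\lambda,\tau,\tau'$, and its oscillation over
$[t_0,\tau']\times D$.
\item[\textbf{P4}] (\textbf{Elliptic theory} \cite{Tay}) A scalar second-order
elliptic operator on $D$ with smooth complex coefficients is Fredholm from $H^{k+2}$
to $H^k$, and from $C^{s+2}$ to $C^s$ for noninteger $s>0$. The operator
$1-\langle\Sigma(t,\cdot),\nabla^2\rangle$ is invertible between these spaces.
\end{itemize}

\section{The Recursion and its Energy Error}\label{sec:rec}

\subsection{Sinkhorn with Memory as a Single Map}
For positive $\varphi$, let $f_\varphi:=(\lambda G-\Sigma)\nabla\log\varphi$ and
$q_\varphi:=\frac12f_\varphi\cdot\nabla\log\varphi$, and define
\[
\mathcal A_\varphi:=L+f_\varphi\cdot\nabla-(q/\lambda+q_\varphi).
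\]
An epoch of \cite[Algorithm 1]{BECH} starts from a terminal factor $\varphi_1$ and
has three steps.
\begin{enumerate}
\item Solve $\partial_t\varphi+\mathcal A_\varphi\varphi=0$ backward from
$\varphi_{t_1}=\varphi_1$, and store the trajectory.
\item Solve the adjoint equation
$\partial_t\widehat\varphi=\mathcal A_\varphi^\dagger\widehat\varphi$ forward from
$\widehat\varphi_{t_0}=\rho_0/\varphi_{t_0}$.
\item Replace $\varphi_1$ by $\rho_1/\widehat\varphi_{t_1}$.
\end{enumerate}

We write $\psi:=\log\varphi_1$ for the terminal datum and $\psi_t$ for the solution
of \eqref{hjb}. The associated feedback and closed-loop generator are
\[
u^\psi:=\lambda g^\top\nabla\psi_t,\qquad L^\psi:=L+\lambda(G\nabla\psi_t)\cdot\nabla .
\]
Let $\rho^\psi_t$ be the closed-loop PDF started from $\rho_0$, and put
$\nu^\psi:=\rho^\psi_{t_1}$. The transition operators of $L$ and $L^\psi$ are
$P_{t,s}$ and $P^\psi_{t,s}$, and the density of the latter is
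$\Gamma^\psi(t,x,s,y)$.

\begin{proposition}[The epoch map]\label{prop:map}
In the variable $\psi$, an epoch is the map
\begin{equation}\label{update}
\T\psi=\psi+\log(\rho_1/\nu^\psi).
\end{equation}
It is a smooth map of $\X$ into itself, and $\T(\psi+c)=\T\psi+c$ for $c\in\R$.
\end{proposition}
\begin{proof}
Dividing the backward equation by $\varphi$ gives \eqref{hjb}, so
$\varphi_t=e^{\psi_t}$. The product rule then gives
$(\partial_t+\mathcal A_\varphi)(\varphi k)=\varphi(\partial_t+L^\psi)k$ for every
smooth $k$. Hence $\widehat\varphi\varphi$ solves the Fokker--Planck equation of
$L^\psi$ with datum $\rho_0$. Thus $\widehat\varphi_{t_1}=\nu^\psi/\varphi_1$, which
is \eqref{update}.

Equation \eqref{hjb} and its terminal condition define a polynomial map
$\Y\to C^{\alpha/2,\alpha}\times\X$, whose derivative is invertible by P2. By the
inverse function theorem, $\psi\mapsto(\psi_t)$ is smooth from $\X$ to $\Y$. In
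nondivergence form, the Fokker--Planck equation has coefficients in
$C^{\alpha/2,\alpha}$ that are affine in $(\psi_t)$. So
$\psi\mapsto\rho^\psi\in\Y$ is smooth as well. Finally, $\rho^\psi>0$ by the maximum
principle, and $\rho^{\psi+c}=\rho^\psi$.
\end{proof}

We write $\psi^{(j)}:=\T^j\psi^{(0)}$, $\varphi^{(j)}_t:=\exp\psi^{(j)}_t$ and
$\varphi_1^{(j)}:=\exp\psi^{(j)}$. By a \emph{fixed point} we always mean one in
$\X$. For the Lagrange multiplier $S=\lambda\psi$, whose HJB equation does not
contain $\lambda$, the update is $S\mapsto S+\lambda\log(\rho_1/\nu^\psi)$. So
$\lambda$ is a step size. Normalizing it to $1$, as in \cite[Remark 2]{BECH},
leaves the optimality system unchanged but changes the algorithm.

\subsection{The Energy Error}
Define the dual value and the \emph{energy error} by
\begin{equation}\label{deferr}
\mathcal J(\psi):=\lambda\int\psi\rho_1-\lambda\int\psi_{t_0}\rho_0,\qquad
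\Err(\psi):=V-\mathcal J(\psi).
\end{equation}

\begin{proposition}[Meaning of the energy error]\label{prop:err}
For every feasible $u$ and every $\psi\in\X$,
\begin{equation}\label{square}
\mathcal C(u)-\mathcal J(\psi)=\tfrac12\,\E\int_{t_0}^{t_1}|u_t-u^\psi(t,x^u_t)|^2\dd t .
\end{equation}
Hence $\Err(\psi)$ is the infimum of the right side over feasible $u$, and every
optimal control attains it. If $V<\infty$, then
\begin{equation}\label{klerr}
\KL(\rho_1|\nu^\psi)\le\bar\mu\,\Err(\psi).
\end{equation}
If $\psi^*$ is a fixed point, then $u^{\psi^*}$ is optimal.
\end{proposition}
\begin{proof}
By It\^o's formula and \eqref{hjb}, the drift of $\lambda\psi_t(x^u_t)$ is
$q+\frac12|u|^2-\frac12|u-u^\psi|^2$. Taking expectations gives \eqref{square}.
Combining this with \eqref{girs} and passing to terminal marginals gives
\eqref{klerr}. At a fixed point $\nu^{\psi^*}=\rho_1$, so $u^{\psi^*}$ is feasible
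and makes the right side of \eqref{square} vanish.
\end{proof}

\subsection{Comparison Inequalities}
Whenever $\mu_->0$, we fix $s_0\in[t_0,t_1)$ and $a\in(0,1]$ such that
\begin{equation}\label{defa}
\lambda G\succeq a\Sigma\quad\text{on }[s_0,t_1]\times D.
\end{equation}
This is possible by continuity. Put $Q:=(t_1-t_0)\|q\|_\infty/\lambda$.

\begin{proposition}[Comparison]\label{prop:comp}
Let $\psi,\psi'\in\X$, $h_t:=\psi'_t-\psi_t$ and $t_0\le t\le s\le t_1$. Then
\begin{align}
&P_{t,s}\psi_s-Q\le\psi_t\le\max\psi_s,&&P^\psi_{t,s}h_s\le h_t\le\max h_s;\label{c0}\\
&e^{\psi_t}\le P_{t,s}e^{\psi_s},&&e^{h_t}\le P^\psi_{t,s}e^{h_s},
&&\text{if }\lambda\bar\mu\le1;\label{c1}\\
&e^{a\psi_t}\ge e^{-Q}P_{t,s}e^{a\psi_s},&&e^{ah_t}\ge P^\psi_{t,s}e^{ah_s},
&&\text{if }\mu_->0\text{ and }t\ge s_0.\label{c2}
\end{align}
\end{proposition}
\begin{proof}
Subtracting two copies of \eqref{hjb} gives
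\begin{equation}\label{diff}
(\partial_t+L^\psi)h_t=-\tfrac\lambda2|g^\top\nabla h_t|^2.
\end{equation}
The maximum principle applied to \eqref{hjb} and \eqref{diff} gives \eqref{c0}. For
$\beta>0$,
\begin{align*}
(\partial_t+L)e^{\beta\psi_t}&=\beta e^{\beta\psi_t}
\big(q/\lambda+\tfrac12\nabla\psi_t^\top(\beta\Sigma-\lambda G)\nabla\psi_t\big),\\
(\partial_t+L^\psi)e^{\beta h_t}&=\tfrac\beta2e^{\beta h_t}\,
\nabla h_t^\top(\beta\Sigma-\lambda G)\nabla h_t .
\end{align*}
Taking $\beta=1$ gives \eqref{c1}, and taking $\beta=a$ gives \eqref{c2}.
\end{proof}

\section{Global Analysis of Sinkhorn with Memory}\label{sec:global}
Sec.~\ref{sub:ascent} shows that an epoch lowers $\Err$ by at least
$\lambda\KL(\rho_1|\nu^\psi)$. Sec.~\ref{sub:mix} shows that the closed loop mixes
uniformly in $\psi$. Sec.~\ref{sub:pl} uses this to bound $\Err$ by a multiple of
the same relative entropy, and Sec.~\ref{sub:main} combines the two inequalities.
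Unless stated otherwise, constants in this section depend only on the
coefficients, the horizon, $\lambda,a,s_0$, and their subscripts. They do not depend
on $\psi,\rho_0,\rho_1$.

\subsection{Decrease of the Energy Error}\label{sub:ascent}
\begin{proposition}[One-epoch decrease]\label{prop:ascent}
If $\lambda\bar\mu\le1$, then
$\mathcal J(\T\psi)\ge\mathcal J(\psi)+\lambda\KL(\rho_1|\nu^\psi)$.
\end{proposition}
\begin{proof}
Take $\psi'=\T\psi$ in Proposition~\ref{prop:comp}, so that
$e^{h_{t_1}}=\rho_1/\nu^\psi$. Jensen's inequality and \eqref{c1} give
\[
\int h_{t_0}\rho_0\le\log\int e^{h_{t_0}}\rho_0\le\log\int e^{h_{t_1}}\nu^\psi=0.
\]
Since $\int h_{t_1}\rho_1=\KL(\rho_1|\nu^\psi)$, the claim follows from \eqref{deferr}.
\end{proof}

\subsection{Bounds that Hold for All Terminal Data}\label{sub:mix}
By \eqref{c1} and \eqref{c2}, one power of $\varphi$ is a subsolution of a linear
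equation, and a smaller power is a supersolution. We connect the two by an
absorption argument of the kind used with Moser's Harnack inequality \cite{Mos}.

\begin{proposition}[Harnack inequality and mixing]\label{prop:harnack}
Let $\mu_->0$, $\lambda\bar\mu\le1$ and $\tau\in[s_0,t_1)$. There are constants
$C_\tau,C_{\tau,k}$ and $\Lambda_\tau>1$ such that, for every $\psi\in\X$,
\begin{align}
&\max e^{\psi_t}\le C_\tau(t_1-t)^{-n/(2a)}\min e^{\psi_\tau}
&&(t_0\le t<t_1),\label{harnack}\\
&\osc\psi_t+\|\nabla\psi_t\|_{C^k}\le C_{\tau,k}
&&(t_0\le t\le\tau,\ k\ge0),\label{interior}\\
&\Lambda_\tau^{-1}\le\Gamma^\psi(\tau,x,t_1,y)/\nu^\psi(y)\le\Lambda_\tau
&&(x,y\in D).\label{mixing}
\end{align}
\end{proposition}
\begin{proof}
Add a constant to $\psi$ so that $\min\psi_\tau=0$, and let $\tau':=(\tau+t_1)/2$.
Evaluate \eqref{c2} at a minimum point of $\psi_\tau$ and use the lower bound in P1
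for the uncontrolled diffusion. This gives
\[
\int e^{a\psi_s}\le C_\tau\qquad(\tau'\le s\le t_1).
\]
Let $M(t):=\max e^{\psi_t}$. For $\tau'\le t<s\le t_1$, \eqref{c1} and the upper
bound in P1 yield
\[
M(t)\le C(s-t)^{-n/2}\int e^{\psi_s}\le C_\tau(s-t)^{-n/2}M(s)^{1-a}.
\]
The number $N:=\sup_{\tau'\le t<t_1}(t_1-t)^{n/(2a)}M(t)$ is finite. Choose
$s=(t+t_1)/2$. Since $\frac n2+(1-a)\frac n{2a}=\frac n{2a}$, we obtain
$N\le C_\tau N^{1-a}$, so $N\le C_\tau^{1/a}$. This proves \eqref{harnack} for
$t\ge\tau'$. For $t<\tau'$, use $M(t)\le M(\tau')$ from \eqref{c0}.

By \eqref{c0} we also have $\psi_t\ge-Q$ for $t\le\tau$. So the oscillation of the
trajectory over $[t_0,\tau]\times D$ is at most $C_\tau$. Applying this with $\tau'$
in place of $\tau$, and then P3, gives \eqref{interior}.

In particular, the closed-loop drift is bounded on $[\tau,\tau']$ independently of
$\psi$. By P1, $c_\tau\le\Gamma^\psi(\tau,x,\tau',z)\le C_\tau$. The
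Chapman--Kolmogorov equation then gives
\[
\Gamma^\psi(\tau,x,t_1,y)\le(C_\tau/c_\tau)\,\Gamma^\psi(\tau,x',t_1,y)
\qquad\text{for all }x,x',y.
\]
As $\nu^\psi(y)$ is an average of $\Gamma^\psi(\tau,x',t_1,y)$ over $x'$,
\eqref{mixing} follows.
\end{proof}

\subsection{The Terminal Error Controls the Energy Error}\label{sub:pl}
We next correct $u^\psi$ to a feasible control. The construction uses an additive
repair of a marginal, similar to the rounding step of \cite{AWR}, followed by
F\"ollmer's representation of entropy as drift energy \cite{Fol}.

\begin{proposition}[Polyak--\L ojasiewicz inequality]\label{prop:pl}
Let $\mu_->0$ and $\lambda\bar\mu\le1$. Put $\Lambda:=\Lambda_{s_0}$ and
$C_\Lambda:=1+\frac12\Lambda(\Lambda^2-1)^2$. Then $V<\infty$, and
\[
\Err(\psi)\le\frac{\lambda C_\Lambda}{a}\,\KL(\rho_1|\nu^\psi)
\qquad\text{for all }\psi\in\X.
\]
\end{proposition}
\begin{proof}
Write $\nu:=\nu^\psi$, $\pi:=\rho^\psi_{s_0}$ and
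$\ell(x,y):=\Gamma^\psi(s_0,x,t_1,y)/\nu(y)$. Then
\[
\Lambda^{-1}\le\ell\le\Lambda,\qquad\int\ell(x,y)\pi(x)\dd x=1,\qquad
\int\ell(x,y)\nu(y)\dd y=1.
\]
Let $Z(x):=\int\ell(x,y)\rho_1(y)\dd y$ and $d:=\|Z-1\|_\infty$. Then
$\int Z\pi=1$. Since $\rho_1-\nu$ has integral zero,
\begin{equation}\label{dbound}
d^2\le\tfrac14(\Lambda-\Lambda^{-1})^2\|\rho_1-\nu\|_1^2
\le\tfrac12(\Lambda-\Lambda^{-1})^2\KL(\rho_1|\nu).
\end{equation}

Set $\ell'(x,y):=\ell(x,y)+1-Z(x)$ if $d<\Lambda^{-1}$, and $\ell':=1$ otherwise.
In both cases $\ell'$ is bounded and bounded away from zero, and
\begin{equation}\label{marg}
\int\ell'(x,y)\pi(x)\dd x=1,\qquad\int\ell'(x,y)\rho_1(y)\dd y=1.
\end{equation}
Let $I:=\iint\ell'\log(\ell'/\ell)\,\pi(x)\rho_1(y)\,\dd x\,\dd y$. In the first
case, use $\ell'\log(\ell'/\ell)\le(\ell'-\ell)^2/\ell+(\ell'-\ell)$. The last term
integrates to zero, so $I\le\Lambda d^2$. In the second case,
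$I\le\log\Lambda\le\Lambda^3d^2$. By \eqref{dbound}, both cases give
\begin{equation}\label{Ibound}
I\le(C_\Lambda-1)\KL(\rho_1|\nu).
\end{equation}

Realize the closed loop of $u^\psi$ as a strong solution under a probability
$\mathbb P$, with the filtration $(\mathcal F_t)$ generated by $x_{t_0}$ and $w$.
Define
\[
M_t:=\E\Big[\frac{\ell'(x_{s_0},x_{t_1})\,\rho_1(x_{t_1})}
{\ell(x_{s_0},x_{t_1})\,\nu(x_{t_1})}\,\Big|\,\mathcal F_t\Big].
\]
This martingale is bounded and bounded away from zero. By \eqref{marg}, it equals
$1$ for $t\le s_0$. Hence $\dd M_t=M_t\zeta_t\cdot\dd w_t$ for a square integrable
$\zeta$ that vanishes before $s_0$.

Under $\mathbb Q:=M_{t_1}\mathbb P$, the initial law is $\rho_0$, and the terminal
law is $\rho_1$ by \eqref{marg}. By Girsanov's theorem the state acquires the extra
drift $\sigma\zeta$, and
\[
\tfrac12\E_{\mathbb Q}\int_{s_0}^{t_1}|\zeta_t|^2\dd t
=\E_{\mathbb Q}\log M_{t_1}=\KL(\rho_1|\nu)+I.
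\]
Let $v:=g^\top G^{-1}\sigma\zeta$ on $[s_0,t_1]$, and $v:=0$ earlier. Then
$gv=\sigma\zeta$, and \eqref{defa} gives
\[
|v|^2=\zeta^\top\sigma^\top G^{-1}\sigma\zeta
\le\frac\lambda a\,\zeta^\top\sigma^\top\Sigma^{-1}\sigma\zeta\le\frac\lambda a|\zeta|^2 .
\]
Thus $u^\psi+v$ is feasible under $\mathbb Q$. Proposition~\ref{prop:err} and
\eqref{Ibound} complete the proof.
\end{proof}

\subsection{Global Geometric Convergence}\label{sub:main}
\begin{theorem}[Global convergence]\label{thm:global}
Suppose that $g(t_1,x)$ has rank $n$ for every $x$, and that
$\lambda gg^\top\preceq\Sigma$ on $[t_0,t_1]\times D$. Let
\[
\theta:=1-a/C_\Lambda\in(0,1),
\]
which does not depend on $\rho_0,\rho_1$. For any initial guess $\psi^{(0)}\in\X$,
put $\Err_j:=\Err(\psi^{(j)})$. Then the following hold.
\begin{enumerate}
\item[(i)] $\Err_0\le V+\lambda\osc\psi^{(0)}<\infty$, and for all $j\ge0$,
\[
\Err_{j+1}\le\theta\,\Err_j,\qquad
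\KL\big(\rho_1\big|\nu^{\psi^{(j)}}\big)\le\theta^j\Err_0/\lambda .
\]
\item[(ii)] The backward equation has a smooth positive solution $\varphi^\infty$ on
$[t_0,t_1)\times D$ such that, for all $\tau<t_1$ and $j\ge0$,
\begin{equation}\label{hilbglobal}
\sup_{t_0\le t\le\tau}\dH\big(\varphi^{(j)}_t,\varphi^\infty_t\big)
\le C_\tau\sqrt{\Err_0}\;\theta^{j/2}.
\end{equation}
The feedback $u_{\rm opt}:=\lambda g^\top\nabla\log\varphi^\infty$ is the unique
optimal control. If $\rho_{\rm opt}$ denotes its closed-loop PDF, then
\[
\Err_j=\tfrac12\int_{t_0}^{t_1}\!\!\int
\big|u^{\psi^{(j)}}-u_{\rm opt}\big|^2\rho_{\rm opt}\,\dd x\,\dd t .
\]
\item[(iii)] If a fixed point $\varphi_1^*=e^{\psi^*}$ exists, it is unique up to a
positive factor. With $\vartheta:=\theta^{a/(2n+2a)}$ and
$\tau_j:=t_1-(t_1-s_0)\vartheta^j$,
\[
\inf_{c\in\R}\|\psi^{(j)}-\psi^*-c\|_1\le C\theta^{j/2},\qquad
\dH\big(\varphi^{(j)}_{\tau_j},\varphi_1^*\big)\le C\vartheta^j .
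\]
In this part $C$ may also depend on $\rho_0,\rho_1$ and $\psi^{(0)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{c0}, $\mathcal J(\psi)\ge-\lambda\osc\psi$, which bounds $\Err_0$.
Propositions~\ref{prop:ascent} and \ref{prop:pl} give
\[
\Err(\T\psi)\le\Err(\psi)-\lambda\KL(\rho_1|\nu^\psi)\le\theta\,\Err(\psi).
\]
The entropy bound follows from \eqref{klerr}.

(ii) We may assume $\tau\ge s_0$. Let $h_t:=\psi_t^{(j+1)}-\psi_t^{(j)}$,
$\nu:=\nu^{\psi^{(j)}}$ and
$\varepsilon_j:=\|\rho_1-\nu\|_1\le(2\theta^j\Err_0/\lambda)^{1/2}$. We have
\[
\rho_1/\nu\le1+(\rho_1-\nu)_+/\nu,\qquad(\rho_1/\nu)^a\ge1-(\nu-\rho_1)_+/\nu .
\]
Inserting these in \eqref{c1} and \eqref{c2}, and using \eqref{mixing}, we get
\[
e^{h_\tau}\le1+\tfrac12\Lambda_\tau\varepsilon_j,\qquad
e^{ah_\tau}\ge1-\tfrac12\Lambda_\tau\varepsilon_j .
\]
Together with \eqref{c0}, this shows that
\begin{equation}\label{incr}
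\sup_{t\le\tau}\|h_t\|_\infty\le\Lambda_\tau\varepsilon_j/a
\qquad\text{whenever }\Lambda_\tau\varepsilon_j\le1 .
\end{equation}
If instead $\Lambda_\tau\varepsilon_j>1$, then \eqref{interior} gives
$\osc h_t\le2C_{\tau,0}\Lambda_\tau\varepsilon_j$ for $t\le\tau$. So in all cases
$\sup_{t\le\tau}\osc h_t\le C_\tau\varepsilon_j$.

By \eqref{incr}, $\psi^{(j)}_t$ converges uniformly on $[t_0,\tau]\times D$ to a
limit $\psi^\infty_t=:\log\varphi^\infty_t$. Summing the oscillation bounds gives
\eqref{hilbglobal}. By \eqref{interior}, all spatial derivatives converge as well.
Hence $\psi^\infty$ is a smooth solution of the PDE in \eqref{hjb}.

To prove optimality, choose feasible controls $u_j$ with
$\mathcal C(u_j)\le V+1/j$. By \eqref{square},
$\E\int|u_j-u^{\psi^{(j)}}|^2\dd t\le2(\Err_j+1/j)\to0$. Therefore, for each
$\tau<t_1$,
\[
\E\int_{t_0}^\tau|u_{j,t}-u_{\rm opt}(t,x^{u_j}_t)|^2\dd t\to0 .
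\]
By \eqref{girs} and Pinsker's inequality, the law of $x^{u_j}$ on $[t_0,\tau]$
converges in total variation to that of the closed loop of $u_{\rm opt}$. Since $q$
and $u_{\rm opt}$ are bounded on $[t_0,\tau]\times D$, the costs accrued up to $\tau$
converge too. Letting $\tau\uparrow t_1$ gives $\mathcal C(u_{\rm opt})\le V$. In
particular, the closed-loop state extends continuously to $t_1$.

For smooth $k$, It\^o's formula and the bound on $\mathcal C(u_j)$ give
\[
\Big|\E k(x^{u_j}_\tau)-\int k\rho_1\Big|\le C_k\sqrt{(1+V)(t_1-\tau)} .
\]
Letting $j\to\infty$ and then $\tau\uparrow t_1$ shows that the terminal law under
$u_{\rm opt}$ is $\rho_1$. So $u_{\rm opt}$ is optimal. If $u$ is any optimal control,
\eqref{square} gives $\frac12\E\int|u-u^{\psi^{(j)}}|^2\dd t=\Err_j\to0$. Hence
$u_t=u_{\rm opt}(t,x^u_t)$ almost everywhere. This proves uniqueness and the formula
for $\Err_j$.

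(iii) The feedback $u^{\psi^*}$ is optimal, and its PDF is bounded away from zero.
So $u^{\psi^*}=u_{\rm opt}$, and \eqref{defa} gives
$\nabla\psi^*_t=\nabla\psi^\infty_t$ on $[s_0,t_1)$. By the PDE, the difference
$\psi^*_t-\psi^\infty_t$ is then also constant in time there. This proves
uniqueness. Normalize $\psi^*$ so that the constant is zero.

Let $h_t:=\psi^{(j)}_t-\psi^*_t$. Along the optimal process, \eqref{diff} gives
\[
h_s(x_s)=h_{s_0}(x_{s_0})+\int_{s_0}^s\nabla h_t\cdot\sigma\,\dd w_t
-\frac\lambda2\int_{s_0}^s|g^\top\nabla h_t|^2\dd t .
\]
The first term is $O(\theta^{j/2})$ by \eqref{incr}. By (ii) and \eqref{defa}, the
second has second moment at most $2\Err_j/(a\lambda)$, and the third has mean
absolute value at most $\Err_j/\lambda$. Hence
\begin{equation}\label{L1}
\sup_{s_0\le s\le t_1}\|h_s\|_1\le C\theta^{j/2},
\end{equation}
which contains the first estimate.

Now let $s_0\le t<t_1$ and $s:=(t+t_1)/2$. By \eqref{harnack} with $\tau=s_0$, we
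have $e^{h_s}\le C(t_1-t)^{-n/(2a)}$ uniformly in $j$. By \eqref{c0} and \eqref{c1},
\[
-P^{\psi^*}_{t,s}|h_s|\le h_t\le e^{h_t}-1\le P^{\psi^*}_{t,s}\big(e^{h_s}|h_s|\big).
\]
Using P1 and \eqref{L1}, we obtain $\|h_t\|_\infty\le C(t_1-t)^{-n/a}\theta^{j/2}$.
Also $\|\psi^*_t-\psi^*\|_\infty\le C(t_1-t)$. At $t=\tau_j$ both bounds are
$O(\vartheta^j)$.
\end{proof}

Theorem~\ref{thm:global} places no restriction on the size of the mismatch, and $g$
may lose rank before $s_0$. Because $\widehat\varphi_{t_0}=\rho_0/\varphi_{t_0}$, the
bound \eqref{hilbglobal} also holds for the initial factor $\widehat\varphi_{t_0}$.
The snapshot $\varphi^{(j)}_{\tau_j}$ in (iii) is already in the memory of the
algorithm, so it requires no further computation.

\section{Local Analysis of Sinkhorn with Memory}\label{sec:local}
In this section $\lambda>0$ and $g$ are arbitrary, and $\psi^*$ is a fixed point.
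Constants may depend on $\psi^*,\rho_0,\rho_1$. We write $\rho^*:=\rho^{\psi^*}$,
$L^*:=L^{\psi^*}$ and $b:=f+\lambda G\nabla\psi^*_t$. The symbols $\X_0$ and $L^2_0$
denote the subspaces of $\X$ and $L^2(\rho_1)$ on which $\int h\rho_1=0$. For a
function $h$ on $D$, we now let $h_t$ solve the linear problem
$(\partial_t+L^*)h_t=0$, $h_{t_1}=h$.

\subsection{The Linearized Epoch Map}
Define
\[
A_t:=-\tfrac12\langle\Sigma(t,\cdot),\nabla^2\rangle,\qquad
B_t:=-\langle G(t,\cdot),\nabla^2\rangle,\qquad R_t:=B_t(1+2A_t)^{-1}.
\]

\begin{proposition}[Structure of the derivative]\label{prop:lin}
We have $\T'(\psi^*)=1-\lambda H$, where
\begin{equation}\label{form}
\int(Hh)\,k\,\rho_1=\int_{t_0}^{t_1}\!\!\int\nabla h_t^\top G\,\nabla k_t\,\rho^*_t\,\dd x\,\dd t .
\end{equation}
The operator $H$ extends to a self-adjoint operator on $L^2(\rho_1)$ with $H1=0$ and
$0\le H\le\bar\mu$. The difference $H-R_{t_1}$ is compact on $\X$, compact on $L^2$,
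and bounded in the supremum norm.
\end{proposition}
\begin{proof}
The derivative of $\psi\mapsto\psi_t$ in the direction $h$ is $h_t$. Write the
derivative of $\rho^\psi_t$ as $\lambda\rho^*_t\eta_t$. Then
\begin{equation}\label{linfp}
\big(\partial_t-(L^*)^\dagger\big)(\rho^*_t\eta_t)=-\nabla\cdot(\rho^*_tG\nabla h_t),
\qquad\eta_{t_0}=0,
\end{equation}
and \eqref{update} gives $\T'(\psi^*)=1-\lambda H$ with $Hh:=\eta_{t_1}$. Testing
\eqref{linfp} against $k_t$ gives \eqref{form}. By It\^o's isometry, for $s<t_1$,
\begin{equation}\label{var}
\Var_{\rho_1}(h)=\Var_{\rho^*_s}(h_s)
+\int_s^{t_1}\!\!\int\nabla h_t^\top\Sigma\,\nabla h_t\,\rho^*_t\,\dd x\,\dd t .
\end{equation}
Hence $0\le H\le\bar\mu$, and \eqref{form} and \eqref{var} extend to $L^2$ by density.

Put $b_1:=b-\nabla\cdot(\Sigma\rho^*)/\rho^*$ and
$b_2:=-\nabla\cdot(G\rho^*)/\rho^*$. Then
\[
\partial_t\eta_t+A_t\eta_t+b_1\cdot\nabla\eta_t=B_th_t+b_2\cdot\nabla h_t,\qquad
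\partial_th_t=A_th_t-b\cdot\nabla h_t .
\]
Let $e_t:=\eta_t-R_th_t$, so that $e_{t_1}=(H-R_{t_1})h$. Because
$2R_tA_t=B_t-R_t$, the second-order terms in $h_t$ cancel, and
\begin{align*}
&\partial_te_t+A_te_t+b_1\cdot\nabla e_t=F_t,\qquad e_{t_0}=-R_{t_0}h_{t_0},\\
&F_t:=b_2\cdot\nabla h_t-b_1\cdot\nabla(R_th_t)+R_t(b\cdot\nabla h_t)
+\big(R_t-\dot R_t-[A_t,R_t]\big)h_t .
\end{align*}
By P4, the operators $R_t$ and $\dot R_t=\dd R_t/\dd t$ are bounded on $H^k$ and on
$C^s$ for noninteger $s>0$. Moreover $[A_t,R_t]=[A_t,B_t](1+2A_t)^{-1}$, where
$[A_t,B_t]$ is a differential operator of order at most three. Consequently
\[
\|F_t\|_{C^\alpha}\le C\|h_t\|_{C^{1+\alpha}},\qquad\|F_t\|_{L^2}\le C\|h_t\|_{H^1}.
\]

The interior Schauder estimates give
\[
\|h_{t_0}\|_\X\le C\|h\|_\infty,\qquad
\|h_t\|_{C^{1+\alpha}}\le C(t_1-t)^{-(1+\alpha)/2}\|h\|_\infty .
\]
The last bound is integrable in $t$, so the maximum principle yields
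$\|e_{t_1}\|_\infty\le C\|h\|_\infty$.

Next, $\|h_t\|_\X\le C\|h\|_\X$ and $\|h_t\|_\infty\le\|h\|_\infty$. By P2 and
interpolation, for every $\varepsilon>0$,
\[
\|e_{t_1}\|_\X\le C\|h\|_\infty+C\sup_t\|h_t\|_{C^{1+\alpha}}
\le\varepsilon\|h\|_\X+C_\varepsilon\|h\|_\infty .
\]
Compactness on $\X$ follows from the Arzel\`a--Ascoli theorem. Finally, the energy
estimates for $e_t$ and $h_t$ give
\[
\|e_{t_1}\|_{H^1}^2\le C\Big(\|e_{t_0}\|_{L^2}^2+\int_{t_0}^{t_1}\|F_t\|_{L^2}^2\dd t\Big)
\le C\|h\|_{L^2}^2,
\]
and Rellich's theorem gives compactness on $L^2$.
\end{proof}

Let $\gamma_-$ and $\gamma_+$ be the smallest and largest points of the spectrum of
$H$ on $L^2_0$. By \eqref{form} they are determined by the optimal process, so they
do not depend on $\lambda$.

\begin{proposition}[Spectrum]\label{prop:spec}
The spectrum of $H$ on $L_0^2$ contains $[\mu_-,\mu_+]$, so that
\begin{equation}\label{order}
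0\le\gamma_-\le\mu_-\le\mu_+\le\gamma_+\le\bar\mu .
\end{equation}
Moreover, $\gamma_->0$ if and only if $\mu_->0$. The spectrum of $H$ on $\X_0$ is
contained in $[\gamma_-,\gamma_+]$.
\end{proposition}
\begin{proof}
We complexify the spaces and drop the subscript $t_1$ from $A,B,R$. Then
\[
z-R=\big(z(1+2A)-B\big)(1+2A)^{-1},
\]
and the first factor has principal symbol $\xi^\top(z\Sigma-G)\xi$.

Let $z\in[\mu_-,\mu_+]$. By connectedness, $z=\mu(t_1,x_0,\xi)$ for some $x_0,\xi$.
In a chart at $x_0$, put $v_N:=\chi(\sqrt N(x-x_0))e^{\mathrm iN\xi\cdot x}$ with a
bump function $\chi$, and let $k_N:=(1+2A)v_N$. As $N\to\infty$,
\[
\|k_N\|_{L^2}\ge cN^2\|v_N\|_{L^2},\qquad\|(z-R)k_N\|_{L^2}=o(N^2)\|v_N\|_{L^2}.
\]
The normalized functions $k_N$ tend weakly to zero, because their supports shrink
to a point. So their means, and their images under the compact operator $H-R$, tend
to zero. Hence $z$ is in the spectrum of $H$ on $L^2_0$.

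Now let $z\notin[\mu_-,\mu_+]$. Then the first factor is elliptic. By P4 and
Proposition~\ref{prop:lin}, $z-H$ is Fredholm on $\X$ and on $L^2$, and hence on the
invariant hyperplanes $\X_0$ and $L^2_0$. Its index is zero, since
$\mathbb C\setminus[\mu_-,\mu_+]$ is connected and unbounded. Such a $z$ can
therefore be in either spectrum only as an eigenvalue. An eigenfunction in $\X_0$
also lies in $L^2_0$, which proves the last assertion.

If $\mu_->0$, the previous paragraph applies to $z=0$. Suppose $Hh=0$ with
$h\in L^2_0$. By \eqref{form} and \eqref{defa}, $\nabla h_t=0$ for $s_0\le t<t_1$.
Then \eqref{var} with $s=s_0$ gives $h=0$. Hence $\gamma_->0$. The converse is part
of \eqref{order}.
\end{proof}

\subsection{The Exact Local Rate}
For $\kappa\in(0,1)$, we say that $\varphi_1^*=e^{\psi^*}$ \emph{attracts at rate}
$\kappa$ if there are $\delta,C>0$ such that
\begin{equation}\label{attract}
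\|\psi^{(0)}-\psi^*\|_\X<\delta\quad\Longrightarrow\quad
\dH\big(\varphi_1^{(j)},\varphi_1^*\big)\le C\kappa^j\|\psi^{(0)}-\psi^*\|_\X
\quad\text{for all }j\ge0.
\end{equation}

\begin{theorem}[Local convergence]\label{thm:local}
Let $r:=\max\{|1-\lambda\gamma_-|,|1-\lambda\gamma_+|\}$ and $\kappa\in(0,1)$. The
fixed point attracts at rate $\kappa$ if $\kappa>r$, and does not if $\kappa<r$. It
therefore attracts at some rate if and only if $\mu_->0$ and $\lambda\gamma_+<2$.
In particular, it does so whenever $g(t_1,\cdot)$ has rank $n$ everywhere and
$\lambda gg^\top\prec2\Sigma$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:map}, $\T$ induces a smooth map of $\X/\R\simeq\X_0$. Its
derivative at $\psi^*$ is $1-\lambda H$, which has spectral radius at most $r$ by
Proposition~\ref{prop:spec}. If $\kappa>r$, there is an equivalent norm on $\X_0$ in
which this derivative has norm less than $\kappa$. On a small ball about $\psi^*$ in
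that norm, each epoch multiplies the distance to $\psi^*$ by at most $\kappa$. The
norm dominates a multiple of the oscillation, so \eqref{attract} holds.

Conversely, assume \eqref{attract}. Take $\psi^{(0)}=\psi^*+\varepsilon h$ with
$h\in\X_0$, and let $\varepsilon\to0$ with $j$ fixed. This gives
\[
\|(1-\lambda H)^jh\|_{L^2(\rho_1)}\le\osc\big((1-\lambda H)^jh\big)\le C\kappa^j\|h\|_\X .
\]
So the spectral measure of $h$ for the self-adjoint operator $1-\lambda H$ is
supported in $[-\kappa,\kappa]$. As $\X_0$ is dense in $L^2_0$, we get
$r\le\kappa$. The remaining claims follow from Proposition~\ref{prop:spec}.
\end{proof}

The memory also provides a way to enter the neighborhood in \eqref{attract}.

\begin{corollary}[One restart from memory]\label{cor:restart}
Assume the hypotheses of Theorem~\ref{thm:global} and that a fixed point exists.
Then $r<1$, and for each $\kappa\in(r,1)$ there is $\tau<t_1$ with the following
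property. For every initial guess and all sufficiently large $J$, the recursion
restarted with the snapshot $\varphi^{(J)}_\tau$ as its terminal factor satisfies
$\dH(\varphi_1^{(j)},\varphi_1^*)=O(\kappa^j)$.
\end{corollary}
\begin{proof}
We have $0<\lambda\gamma_-\le\lambda\gamma_+\le1$, so $r<1$. Apply
Theorem~\ref{thm:local} with $\alpha/2$ in place of $\alpha$, and let $\delta$ be
the resulting radius. Since $(\psi^*_t)\in\Y$, we can fix $\tau\in[s_0,t_1)$ with
$\|\psi^*_\tau-\psi^*\|_{C^{2+\alpha/2}}<\delta/2$. By the proof of
Theorem~\ref{thm:global}, $\psi^{(J)}_\tau$ converges in $C^3$ to $\psi^*_\tau$ plus a
constant. Constants do not affect $\dH$.
\end{proof}

\section{Necessity of the Conditions}\label{sec:sharp}

\subsection{Hilbert's Metric is Not Contracted}
The right side of \eqref{attract} involves derivatives of the initial error, as do
the trajectory bounds assumed in \cite{BECH}. It cannot be replaced by
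$C\kappa^j\dH(\varphi_1^{(0)},\varphi_1^*)$, however small the mismatch. The cause is
the classical failure of second-order elliptic estimates in the supremum norm
\cite{dLM}.

\begin{proposition}[No Lipschitz bound in $\dH$]\label{prop:nolip}
Let $\psi^*$ be a fixed point, and suppose that $G(t_1,x_0)$ is not a scalar
multiple of $\Sigma(t_1,x_0)$ for some $x_0$. Then the ratio
$\dH(e^{\T\psi},e^{\psi^*})/\dH(e^\psi,e^{\psi^*})$ is unbounded on every
neighborhood of $\psi^*$ in $\X$.
\end{proposition}
\begin{proof}
Otherwise, differentiation gives $\osc(Hh)\le C\osc h$ on $\X$. Since
$Hh\in\X_0$, Proposition~\ref{prop:lin} gives $\|R_{t_1}h\|_\infty\le C\|h\|_\infty$.
That is, $\|B_{t_1}v\|_\infty\le C\|(1+2A_{t_1})v\|_\infty$ for all smooth $v$.

Choose a symmetric matrix $N$ with
$\langle\Sigma(t_1,x_0),N\rangle=0\ne\langle G(t_1,x_0),N\rangle$. With $y:=x-x_0$
and a cutoff $\chi$ equal to $1$ near $0$, let
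$v_\varepsilon:=\chi(y)\,(y^\top Ny)\log(|y|^2+\varepsilon^2)$. Near $y=0$,
\[
\nabla^2v_\varepsilon=2N\log(|y|^2+\varepsilon^2)+O(1),\qquad
\langle\Sigma(t_1,x),N\rangle=O(|y|).
\]
As $\varepsilon\to0$, the function $(1+2A_{t_1})v_\varepsilon$ stays bounded while
$|B_{t_1}v_\varepsilon(x_0)|\to\infty$. This is a contradiction.
\end{proof}

\subsection{The Rank Condition}
\begin{proposition}[No uniform rate without full rank]\label{prop:rank}
Let $\mu_-=0<\mu_+$, and let $\psi^*$ be a fixed point. For every $\lambda>0$ and
$j\ge1$,
\[
\sup\big\{\Err(\T^j\psi)/\Err(\psi):\psi\in\X,\ \Err(\psi)>0\big\}\ge1 .
\]
\end{proposition}
\begin{proof}
Apply \eqref{square} with the optimal control $u^{\psi^*}$, and use \eqref{form}.
For $h\in\X_0$ and each $i\ge0$, as $\varepsilon\to0$,
\[
\Err\big(\T^i(\psi^*+\varepsilon h)\big)=\tfrac12\lambda^2\varepsilon^2
\big\langle H(1-\lambda H)^{2i}h,h\big\rangle_{L^2(\rho_1)}+o(\varepsilon^2).
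\]
By Proposition~\ref{prop:spec} and density, each $z\in(0,\mu_+]$ has
$L^2$-approximate eigenvectors in $\X_0$. So the supremum is at least
$(1-\lambda z)^{2j}$. Let $z\downarrow0$.
\end{proof}

\subsection{The Step Size Condition}
When $\lambda\mu_+>1$, one epoch can turn a thin, deep trench in $\psi$ into a high
ridge. The trench hardly affects the energy error, but the ridge makes it large.

\begin{proposition}[Overshoot]\label{prop:over}
Let $\mu_->0$ and $\lambda\mu_+>1$. For any $\rho_0,\rho_1$, there is a sequence of
smooth functions $\psi$ along which $\Err(\psi)$ stays bounded and
$\Err(\T\psi)\to\infty$.
\end{proposition}
\begin{proof}
The value $V$ does not depend on $\lambda$, so it is finite by
Proposition~\ref{prop:pl}. Choose $x_0$, a unit vector $\xi$, and $\beta>1$ with
$\xi^\top(\beta\Sigma-\lambda G)\xi<0$ at $(t_1,x_0)$. Let $\Pi:=I_n-\xi\xi^\top$,
and let $U_i$ be the ball of radius $i\varrho$ about $x_0$. For small $\varrho$ and
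$t$ near $t_1$, continuity and Young's inequality give
\begin{equation}\label{cone}
z^\top(\beta\Sigma-\lambda G)z\le C|\Pi z|^2\qquad\text{on }U_3,\text{ for all }z\in\R^n.
\end{equation}
Take smooth cutoffs with values in $[0,1]$: $\chi_1$ equal to $1$ on $U_1$ and
supported in $U_2$, and $\chi_2$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.
For small $\varepsilon>0$, put
\[
K:=\varepsilon^{-1/8},\qquad\delta:=K^2\varepsilon^2,\qquad
\psi(x):=-K\chi_1(x)\,\chi_2\big(\xi\cdot(x-x_0)/\varepsilon\big).
\]
Then $\psi=-K$ on $\Omega:=U_1\cap\{|\xi\cdot(x-x_0)|\le\varepsilon\}$, and
$|\Omega|\ge c\varepsilon$. Constants below do not depend on $\varepsilon$. Since
$\psi_{t_0}\le0$ by \eqref{c0}, we have $\Err(\psi)\le V+CK\varepsilon\le C$.

\emph{Step 1: gradient bounds.} Let
$W_t:=|\Pi\nabla\psi_t|^2+\varepsilon|\nabla\psi_t|^2$, so that
$W_{t_1}\le CK^2/\varepsilon$. Differentiating \eqref{hjb} gives
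\[
|(\partial_t+L^\psi)\partial_k\psi_t|\le C\big(1+|\nabla\psi_t|^2+|\nabla^2\psi_t|\big).
\]
Therefore, by ellipticity and Young's inequality,
\[
(\partial_t+L^\psi)W\ge c\varepsilon|\nabla^2\psi_t|^2
-C\sqrt W\big(1+W/\varepsilon+|\nabla^2\psi_t|\big)
\ge-\frac C\varepsilon(1+W)^{3/2}.
\]
Compare with the corresponding ODE. For $t_1-\delta\le t\le t_1$,
\[
(1+\max W_t)^{-1/2}\ge c\sqrt\varepsilon/K-C\delta/\varepsilon
=c\varepsilon^{5/8}-C\varepsilon^{3/4}.
\]
On this time window and for small $\varepsilon$, we conclude that
\begin{equation}\label{bern}
|\Pi\nabla\psi_t|^2\le CK^2/\varepsilon,\qquad|\nabla\psi_t|\le CK/\varepsilon .
\end{equation}

\emph{Step 2: the closed loop rarely ends in $\Omega$.} The support of $\psi$ lies
in a slab of width $4\varepsilon$ inside $U_2$. By \eqref{c0} and the Gaussian upper
bound in P1,
\[
\psi_{t_1-\delta}\ge-CK\varepsilon/\sqrt\delta-Q\ge-C .
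\]
On $[t_1-\delta,t_1]\times U_3$, equations \eqref{hjb}, \eqref{cone} and \eqref{bern}
give
\[
(\partial_t+L^\psi)e^{-\beta\psi_t}
=\beta e^{-\beta\psi_t}\Big(\tfrac12\nabla\psi_t^\top(\beta\Sigma-\lambda G)\nabla\psi_t
-\frac q\lambda\Big)\le\frac{CK^2}{\varepsilon}\,e^{-\beta\psi_t}.
\]
Note that $\delta K^2/\varepsilon=\varepsilon^{1/2}$. Apply It\^o's formula from time
$t_1-\delta$, stopping as soon as the state is outside $U_3$. It follows that the
closed loop stays in $U_3$ throughout the window and ends in $\Omega$ with
probability at most $Ce^{-\beta K}$.

Any other path that ends in $\Omega$ moves by at least $2\varrho$ during the window.
By \eqref{bern}, the drift accounts for at most $C\delta K/\varepsilon=o(1)$ of this.
By the exponential martingale inequality, such paths have probability at most
$Ce^{-c/\delta}\le Ce^{-\beta K}$. Altogether,
\[
\int_\Omega\nu^\psi\le Ce^{-\beta K}.
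\]

\emph{Step 3: the next iterate.} Let $\psi':=\T\psi$. By \eqref{update}, Step 2 and
Jensen's inequality,
\[
\frac1{|\Omega|}\int_\Omega\psi'\ge-K-C-\log\Big(\frac1{|\Omega|}\int_\Omega\nu^\psi\Big)
\ge(\beta-1)K-C\log\frac1\varepsilon .
\]
By \eqref{c2} and P1, $e^{a\psi'_{s_0}}\ge c\int_\Omega e^{a\psi'}$ everywhere. Jensen's
inequality and \eqref{c0} then give $\psi'_{t_0}\ge(\beta-1)K-C\log(1/\varepsilon)$.
On the other hand, $\psi\le0$ and \eqref{klerr} give
\[
\int\psi'\rho_1\le\KL(\rho_1|\nu^\psi)\le\bar\mu\,\Err(\psi)\le C .
\]
By \eqref{deferr}, $\Err(\psi')\ge\lambda(\beta-1)K-C\log(1/\varepsilon)$, which tends
to infinity as $\varepsilon\to0$.
\end{proof}

\subsection{Time-invariant Channels}
\begin{theorem}[Sharp conditions]\label{thm:iff}
Let $g\not\equiv0$ and $\sigma$ be independent of time. They may depend on the
state, and $f,q$ may depend on both time and state.
\begin{enumerate}
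\item[(i)] There is $\theta<1$ such that $\Err(\T\psi)\le\theta\,\Err(\psi)$ for all
$\rho_0,\rho_1$ and all $\psi\in\X$ if and only if
\[
0\prec\lambda gg^\top\preceq\Sigma\quad\text{on }D.
\]
\item[(ii)] A fixed point attracts at some rate $\kappa<1$ if and only if
\[
0\prec\lambda gg^\top\prec2\Sigma\quad\text{on }D.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\mu_+=\bar\mu>0$. In (i), sufficiency is Theorem~\ref{thm:global}. For
necessity, pick any $\rho_0$ and any $\psi^*\in\X$, and set $\rho_1:=\nu^{\psi^*}$.
Then $\psi^*$ is a fixed point. Proposition~\ref{prop:rank} forces $\mu_->0$, and
Proposition~\ref{prop:over} then forces $\lambda\mu_+\le1$. In (ii), \eqref{order}
gives $\gamma_+=\mu_+$, and Theorem~\ref{thm:local} applies.
\end{proof}

\section{An Exactly Solvable Example}\label{sec:ex}
Take $n=2$, $[t_0,t_1]=[0,1]$, $f=0$, $q=0$, $\Sigma=I_2$,
$G=\operatorname{diag}(1,3)$ and $\rho_0=\rho_1=1$. Then $\psi^*=0$ is a fixed point.
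By \eqref{form}, the mode $e^{2\pi\mathrm ik\cdot x}$, $k\in\mathbb Z^2\setminus\{0\}$,
is an eigenfunction of $H$ with eigenvalue
\[
\frac{k_1^2+3k_2^2}{|k|^2}\Big(1-e^{-4\pi^2|k|^2}\Big).
\]
Hence $\gamma_-=1-e^{-4\pi^2}$ and $\gamma_+=3$. The energy error contracts globally
exactly when $\lambda\le1/3$. The fixed point attracts at a geometric rate exactly
when $\lambda<2/3$. The best local rate,
$(\gamma_+-\gamma_-)/(\gamma_++\gamma_-)\approx1/2$, occurs at
$\lambda=2/(\gamma_-+\gamma_+)\approx1/2$.

The choice $\lambda=1$ satisfies $\lambda G\succeq\Sigma$, which is the sufficient
condition in \cite[Corollary 3]{BECH} for a nonexpansive backward pass. Yet $r=2$
for this choice, and the linearized epoch nearly doubles every mode $(0,k_2)$. So
that condition alone does not make a fixed point attracting.

\section{Conclusions}\label{sec:concl}
When the input has full rank at the terminal time, Sinkhorn with memory converges
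geometrically from every initial guess, for any mismatch, once
$\lambda gg^\top\preceq\Sigma$. Near a fixed point, the exact rate in Hilbert's
metric is given by the spectrum of one self-adjoint operator. For time-invariant
channels, the global and local step size thresholds are $1$ and $2$.

The results have the following limits. They are proved on a periodic domain, and
reflecting boundaries and $\R^n$ are not treated. We do not claim that a fixed point
in $\X$ always exists. When one does, global convergence to it in $\dH$ is proved
for a stored snapshot, or after one restart. For the unmodified terminal iterates it
is proved only in $L^1$, for their logarithms. Finally, the necessity results
exclude the stated estimates, and do not exclude convergence of individual runs.
This applies in particular to rank-deficient inputs such as the one simulated in
\cite{BECH}, for which Proposition~\ref{prop:ascent} still holds.

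\begin{thebibliography}{99}
\bibitem{BECH} G. A. Bondar, A. Eldesoukey, Y. Chen, and A. Halder, ``Nonlinear
non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with
memory for solving the control-affine Schr\"odinger bridge problem,''
arXiv:2604.23370, 2026.
\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``Entropic and displacement
interpolation: A computational approach using the Hilbert metric,'' \emph{SIAM J.
Appl. Math.}, vol. 76, 2016.
\bibitem{GNCD} G. Greco, M. Noble, G. Conforti, and A. Durmus, ``Non-asymptotic
convergence bounds for Sinkhorn iterates and their gradients: A coupling
approach,'' arXiv:2304.06549, 2023.
\bibitem{CDG} G. Conforti, A. Durmus, and G. Greco, ``Quantitative contraction rates
for Sinkhorn's algorithm: Beyond bounded costs and compact marginals,''
arXiv:2304.04451, 2023.
\bibitem{EKRW} K. Eichinger, A. Kazeykina, Z. Ren, and H. Wang, ``Exponential
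convergence of the Sinkhorn algorithm for the Schr\"odinger bridge with regime
switching,'' arXiv:2607.19176, 2026.
\bibitem{TH} A. Teter and A. Halder, ``On the Hopf-Cole transform for control-affine
Schr\"odinger bridge,'' arXiv:2503.17640, 2025.
\bibitem{ECH} A. Eldesoukey, Y. Chen, and A. Halder, ``A generalized Sinkhorn
algorithm for mean-field Schr\"odinger bridge,'' arXiv:2604.06531, 2026.
\bibitem{BDRZ} F. Buet-Golfouse, A. Despr\'es, Z. Ren, and X. Zhang, ``Generalized
specific entropy on Wiener space with application to martingale optimal
transport,'' arXiv:2605.22445, 2026.
\bibitem{BDKR} F. Buet-Golfouse, A. Despr\'es, A. Kazeykina, and Z. Ren, ``Mirror flow
for semimartingale optimal transport,'' arXiv:2611.32785, 2026.
\bibitem{MT} T. Mikami and M. Thieullen, ``Duality theorem for the stochastic optimal
control problem,'' \emph{Stochastic Process. Appl.}, vol. 116, 2006.
\bibitem{Por} A. Porretta, ``On the planning problem for the mean field games
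system,'' \emph{Dyn. Games Appl.}, vol. 4, 2014.
\bibitem{Leg} F. L\'eger, ``A gradient descent perspective on Sinkhorn,''
arXiv:2002.03758, 2020.
\bibitem{Car} G. Carlier, ``On the linear convergence of the multimarginal Sinkhorn
algorithm,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{CV} L. Chizat and T. Va\v{s}kevi\v{c}ius, ``Computational guarantees for
doubly entropic Wasserstein barycenters via damped Sinkhorn iterations,''
arXiv:2307.13370, 2023.
\bibitem{TCDP} A. Thibault, L. Chizat, C. Dossal, and N. Papadakis, ``Overrelaxed
Sinkhorn-Knopp algorithm for regularized optimal transport,'' arXiv:1711.01851, 2017.
\bibitem{LRSU} T. Lehmann, M.-K. von Renesse, A. Sambale, and A. Uschmajew, ``A note
on overrelaxation in the Sinkhorn algorithm,'' arXiv:2012.12562, 2020.
\bibitem{Fol} H. F\"ollmer, ``Random fields and diffusion processes,'' in
\emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Springer, 1988.
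\bibitem{Leo} C. L\'eonard, ``Girsanov theory under a finite entropy condition,'' in
\emph{S\'eminaire de Probabilit\'es XLIV}, Springer, 2012.
\bibitem{Aro} D. G. Aronson, ``Non-negative solutions of linear parabolic
equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 22, 1968.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.
\bibitem{Lor} L. Lorenzi, ``Optimal Schauder estimates for parabolic problems with
data measurable with respect to time,'' \emph{SIAM J. Math. Anal.}, vol. 32, 2000.
\bibitem{Tay} M. E. Taylor, \emph{Partial Differential Equations I--III}, 2nd ed.,
Springer, 2011.
\bibitem{Mos} J. Moser, ``A Harnack inequality for parabolic differential
equations,'' \emph{Comm. Pure Appl. Math.}, vol. 17, 1964.
\bibitem{AWR} J. Altschuler, J. Weed, and P. Rigollet, ``Near-linear time
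approximation algorithms for optimal transport via Sinkhorn iteration,'' in
\emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{dLM} K. de Leeuw and H. Mirkil, ``A priori estimates for differential
operators in $L_\infty$ norm,'' \emph{Illinois J. Math.}, vol. 8, 1964.
\end{thebibliography}
\end{document}
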